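# Root-n doubly robust estimation of continuous treatment effects when covariates shift the dose

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dose-response curves are usually estimated at slower than root-n rates unless they are given a parametric form. We show that the root-n rate can be recovered when covariates shift the effective dose. In our model each conditional curve is, after a continuously distributed shift, a combination of finitely many unknown shapes with $\gamma\ge2$ bounded derivatives. The shift and the coefficients are unspecified functions of the covariates. Under boundedness, a rank condition and positivity on an enlarged dose range, we construct an estimator with error of order $n^{-1/2}+rs+\delta^\gamma$. Here $r$, $s$ and $\delta$ are the errors of independently trained fits of the treatment density, the outcome regression and the shift. When these bounds hold uniformly over doses and $\delta\le s$, the pointwise minimax rate is $n^{-1/2}+rs+\min\{\delta^\gamma,n^{-\gamma/(2\gamma+1)}\}$. Under slightly stronger conditions than those for the root-n rate, we obtain a Gaussian process limit and simultaneous confidence bands. A data-driven version needs no knowledge of the three errors, and loses at most a logarithmic factor relative to doubly robust kernel smoothing if the model is wrong.

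## 1. Introduction

The effect of a continuous treatment is commonly summarized by $\theta(a)=E(Y^a)$, the mean outcome if every unit received dose $a$. Kennedy, Ma, McHugh and Small (2017) estimated this curve by smoothing a doubly robust pseudo-outcome against the dose. For a twice differentiable curve their error is of order $n^{-2/5}+rs$, where $r$ and $s$ are the errors in the treatment density and the outcome regression. The second term is familiar from binary treatments. The first brings a smoothing bias as large as the standard error, which complicates inference. It cannot be avoided under smoothness alone, and the usual route to root-n inference is a parametric curve.

Consider their example of nurse staffing and hospital readmissions. A hospital with sicker patients may need 20% more nursing hours than another to achieve the same result. On the scale of log hours, its curve is then a translate of the other hospital's curve. Hospitals may also differ in baseline risk and in how much staffing matters. With covariates $L$, treatment $A$ and outcome $Y$, this suggests the model

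$$E(Y\mid L=l,A=a)=\alpha(l)+\sum_{k=1}^q\beta_k(l)\,g_k\{a-\lambda(l)\},\tag{1}$$

where every function on the right is unknown. In bioassay the shift $\lambda$ measures relative potency (Finney, 1978). Model (1) contains regressions with an unknown link applied to the dose plus an arbitrary covariate effect. It also contains sigmoid curves of unknown shape whose baseline, maximal effect and median effective dose depend on covariates. Similar decompositions are standard for samples of observed curves (Lawton et al., 1972; Kneip and Ramsay, 2008). In our setting each unit reveals only one noisy point of its curve.

Work since 2017 has supplied series estimators (Semenova and Chernozhukov, 2021), monotone estimators (Westling et al., 2020) and bias-corrected bands (Takatsu and Westling, 2025). Higher-order corrections reduce the nuisance term (Bonvini and Kennedy, 2022; Zhang et al., 2026), and Kim and Wang (2026) give minimax results for Sobolev classes. For curves of finite smoothness, all these rates are slower than root-n.

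In contrast, a nonparametric fit can converge at the root-n rate once all its arguments are averaged out. This is the distinction between full and partial means in Newey (1994). It also underlies root-n estimation of convolution densities (Frees, 1994; Giné and Mason, 2007) and of transformation models (Horowitz, 1996). These are the closest precedents for our work, and they explain what to expect in (1) when the shift and coefficients are known. The difficulty is that these functions may be high-dimensional and impossible to learn quickly.

In this paper we determine how well they must be learned. Suppose that the shapes have $\gamma$ bounded derivatives, and that the boundedness, positivity, spread and rank conditions of Section 2 hold. The outcome and treatment fits then matter only through the product $rs$. The error $\delta$ in the shift enters as $\delta^\gamma$, so the rate $\delta=n^{-1/(2\gamma)}$ suffices for root-n estimation. For $\gamma>2$ this is slower than the customary $n^{-1/4}$. A matching lower bound shows that the requirement is sharp, even in a randomized trial. Thus covariate adjustment in a dose-ranging trial can improve the rate of convergence, whereas with a binary treatment it can only improve the constant.

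We borrow several devices. Weighted averages serve as proxies for latent factors, as in Pesaran (2006). We expand in the moments of a small error, as in the measurement error analyses of Chesher (1991) and Evdokimov and Zeleneev (2023). We combine undersmoothing with cross-fitting, as in Newey and Robins (2018). The lower bound uses the fixed-fit framework of Balakrishnan et al. (2023) and Jin and Syrgkanis (2024), the fine stratification idea of Robins and Ritov (1997), and the second moment method for spiked matrices (e.g., Perry et al., 2018).

## 2. Background

### 2.1. Data and notation

The data are $n$ independent copies of $Z=(L,A,Y)$, with $n$ even. Write $\mu(l,a)=E(Y\mid L=l,A=a)$, and let $\pi(a\mid l)$ be the conditional treatment density. Sample averages are denoted by $\mathbb P_n$, and expectations over a new observation by $\mathbb P$. We use $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|_p$ for Lebesgue norms on the line, and $G^+$ for the Moore–Penrose inverse of $G$.

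We are given fits $\hat\pi,\hat\mu,\hat\lambda$ from an independent sample, and treat them as fixed. The fitted shift $T=\hat\lambda(L)$ takes values in a compact interval $\mathcal T$ of positive length. The curve is estimated on a compact interval $I$. Fix $\bar h\in(0,1]$ and a compact interval $\mathcal X$ containing $I-\mathcal T+[-\bar h,\bar h]$, and put $\mathcal A=\mathcal T+\mathcal X$.

The errors at dose $a$ are defined by

$$r(a)^2=E[\{\hat\pi(a\mid L)-\pi(a\mid L)\}^2],\qquad s(a)^2=E[\{\hat\mu(L,a)-\mu(L,a)\}^2].$$

Let $r,s$ be their root mean squares over $a\in\mathcal A$, and let $r_*\ge r$ and $s_*\ge s$ be their suprema over $\mathcal A$.

### 2.2. Identification and model

Under consistency, ignorability and positivity, the effect curve equals $\theta(a)=E\{\mu(L,a)\}$. We take this as its definition. Fix integers $\gamma\ge2$ and $q\ge1$ and a known constant $C$.

**Assumption 1** (Boundedness and positivity). $|Y|\le C$. For all $l$ and all $a\in\mathcal A$, we have $|\hat\mu(l,a)|\le C$, and both $\pi(a\mid l)$ and $\hat\pi(a\mid l)$ lie in $[1/C,C]$.

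**Assumption 2** (Shifted shapes). For $a\in\mathcal A$,
$$\mu(l,a)=\alpha(l)+\beta(l)^{\rm T}g\{a-\lambda(l)\},$$
where $|\alpha|,|\beta|\le C$, and $g:\mathbb R\to\mathbb R^q$ has continuous derivatives with $|g^{(j)}|\le C$ for $0\le j\le\gamma$.

**Assumption 3** (Spread and accuracy). $T$ has a density bounded by $C$, and $E\{|\lambda(L)-T|^\gamma\mid T\}\le\delta^\gamma$.

**Assumption 4** (Rank). A known function $w(l)\in\mathbb R^q$, with $|w|\le C$, satisfies $E(w\alpha)=0$ and $E(w\beta^{\rm T})=\mathrm I_q$. A known vector $\phi$ of functions on $\mathbb R$ is supported in $\mathcal X$ and has $|\phi^{(j)}|\le C$ for $0\le j\le\gamma$. With
$$b_0=(1,g^{\rm T},g^{(1){\rm T}},\dots,g^{(\gamma-1){\rm T}})^{\rm T},\qquad G_0=\int\phi(x)b_0(x)^{\rm T}dx,$$
the matrix $G_0$ has full column rank and smallest singular value at least $1/C$.

No smoothness in the covariates is assumed. Assumption 1 requires positivity on a wider range of doses than $I$, because we compare units at equal effective doses. Some spread in the shift is essential: with constant $\lambda$, model (1) contains ordinary nonparametric regression.

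Assumption 3 can be arranged whenever $\lambda(L)$ has a bounded density and $\sup|\hat\lambda-\lambda|\le\delta/2$. Add independent uniform noise on $[-\delta/2,\delta/2]$ to $\hat\lambda(L)$, and count the noise as a covariate. The resulting density is at most twice the bound for $\lambda(L)$.

The two moment equations in Assumption 4 are a normalization. If $E(w\beta^{\rm T})$ is invertible, they hold after replacing $g$ by $E(w\beta^{\rm T})g+E(w\alpha)$ and adjusting $\alpha,\beta$. For $q=1$ and $E\beta\neq0$ one may take $w=1$. Suitable functions $\phi$ exist, for some $C$, whenever the components of $b_0$ are linearly independent on $\mathcal X$. For $q=1$ this excludes only shapes that solve a linear differential equation with constant coefficients.

The shift can sometimes be read off the outcome regression. Let $q=1$ and $\mathcal A=[a_-,a_+]$. Suppose that $g$ is constant on each side of an interval whose translates by $\lambda(l)$ all lie in $\mathcal A$. Then the Spearman–Kärber functional (Finney, 1978)
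$$\int_{\mathcal A}\frac{\mu(l,a_+)-\mu(l,a)}{\mu(l,a_+)-\mu(l,a_-)}\,da$$
equals $\lambda(l)$ plus a constant, which can be absorbed in $g$. If the denominator is bounded away from zero, substituting a uniformly consistent $\hat\mu$ estimates the shift with uniform error of the same order as that of $\hat\mu$.

## 3. Main results

We first express the curve through a doubly robust mapping and define the estimator. We then give its rate and limit process, prove a matching lower bound, and choose the bandwidth from the data. The symbols $\lesssim$ and $\asymp$ hide constants depending only on $C,\gamma,q,\bar h$, the intervals and the kernel used below.

### 3.1. Setup and doubly robust mapping

Align the conditional curves using the fitted shift:
$$m(L,x)=\alpha(L)+\beta(L)^{\rm T}g(x-\Delta),\qquad \Delta=\lambda(L)-T.$$
Then $m(L,x)=\mu(L,T+x)$ for $x\in\mathcal X$, and $\theta(a)=E\{m(L,a-T)\}$.

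For a bounded function $f$ supported in $\mathcal X$, possibly vector-valued, define
$$\xi(Z;f)=\frac{Y-\hat\mu(L,A)}{\hat\pi(A\mid L)}f(A-T)+\int f(x)\hat\mu(L,T+x)\,dx .$$
This adapts the pseudo-outcome of Kennedy et al. (2017) to a linear feature of one unit's aligned curve. Conditioning first on $(L,A)$ gives
$$E\{\xi(Z;f)\mid L\}=\int f(x)\{m(L,x)+e(L,x)\}\,dx,\tag{2}$$
where $e(L,x)$ is $(\mu-\hat\mu)(\pi/\hat\pi-1)$ evaluated at covariate $L$ and dose $T+x$.

Because the alignment is imperfect, averaging does not recover $g$. It gives the blurred shapes $\bar m(x)=E\{w(L)m(L,x)\}$. The next lemma shows that these are enough if their derivatives are included. Put
$$b=(1,\bar m^{\rm T},\bar m^{(1){\rm T}},\dots,\bar m^{(\gamma-1){\rm T}})^{\rm T}.$$

**Lemma 1.** *Under Assumptions 2–4 there is a vector $c(L)=(\alpha,c_0^{\rm T},\dots,c_{\gamma-1}^{\rm T})^{\rm T}$, with $c_0=\beta$, such that*
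$$E(|c_j|\mid T)\lesssim\delta^j,\qquad E\sup_x|m(L,x)-b(x)^{\rm T}c(L)|\lesssim\delta^\gamma .$$

Let $S=\xi(Z;\phi)$, $G=\int\phi\, b^{\rm T}$ and $\Gamma=G^+$. By (2) and Lemma 1, $\Gamma S$ is a noisy but nearly unbiased estimate of $c(L)$ when $\delta$ is small. Hence
$$\theta(a)=E\{b(a-T)^{\rm T}\Gamma S\}+O(rs+\delta^\gamma).\tag{3}$$
The unknowns inside the expectation are one matrix and finitely many functions of one variable. Those functions enter only through an average over $T$.

### 3.2. Proposed approach

Let $K$ be a $\gamma$ times continuously differentiable kernel supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,\gamma-1$. Write $K_h(x)=K(x/h)/h$, with $j$th derivative $K_h^{(j)}$. For $h\le\bar h$ we estimate (3) as follows.

1. Split the sample in two halves. In each half, let $\hat m_j(x)$ be the average of $w(L)\,\xi\{Z;K_h^{(j)}(x-\cdot)\}$, for $x\in I-\mathcal T$. Put $\hat b=(1,\hat m_0^{\rm T},\dots,\hat m_{\gamma-1}^{\rm T})^{\rm T}$.
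2. Form the matrix $\hat G$ with first column $\int\phi$, followed by the blocks $(-1)^j\mathbb P_n\{\xi(Z;\phi^{(j)})w(L)^{\rm T}\}$ for $0\le j<\gamma$. Let $\hat\Gamma=\hat G^+$ if the smallest singular value of $\hat G$ is at least $1/(2C)$, and $\hat\Gamma=0$ otherwise.
3. With $\hat b_{-i}$ computed from the half not containing unit $i$, set
$$\hat\theta_h(a)=\frac1n\sum_{i=1}^n\hat b_{-i}(a-T_i)^{\rm T}\hat\Gamma S_i .$$

For comparison we use a higher-order kernel analogue of the estimator of Kennedy et al. (2017):
$$\tilde\theta_h(a)=\mathbb P_n\left\{\frac{Y-\hat\mu(L,A)}{\hat\pi(A\mid L)}K_h(a-A)+\int K_h(a-t)\hat\mu(L,t)\,dt\right\}.$$
Suppose only that Assumption 1 holds and that $\theta$ has $\gamma$ bounded derivatives on $\mathcal A$. The calculation giving (2) and a Taylor expansion show that
$$|E\tilde\theta_h(a)-\theta(a)|\lesssim h^\gamma+r_*s_*,\qquad {\rm var}\{\tilde\theta_h(a)\}\lesssim(nh)^{-1}.\tag{4}$$

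### 3.3. Root-n consistency

Unlike the variance in (4), the stochastic error of $\hat\theta_h$ stays of order $n^{-1/2}$ over a range of shrinking bandwidths.

**Theorem 1.** *Suppose that Assumptions 1–4 hold, and that $h\le\bar h$ satisfies*
$$nh^{2\gamma-1}\ge1,\qquad h^\gamma\ge rs+\delta^\gamma .$$
*There is a constant $C_1\lesssim1$ such that, for every $a\in I$,*
$$|\hat\theta_h(a)-\theta(a)|\le C_1h^\gamma+R$$
*for a random variable $R\ge0$ with $E(R^2)\le C_1/n$. In particular, the choice $h^\gamma=n^{-1/2}+rs+\delta^\gamma$, when it gives $h\le\bar h$, has root mean squared error $\lesssim n^{-1/2}+rs+\delta^\gamma$.*

All proofs are in the Appendix. Averaging over $T$ removes the usual factor $h^{-1/2}$ from the noise. Differentiating $j$ times still inflates the noise by $h^{-j}$, but Lemma 1 multiplies it by a coefficient of size $\delta^j\le h^j$.

The result is doubly robust in $(\hat\pi,\hat\mu)$. If the treatment density is known, $\hat\mu$ may be any bounded function, including zero, so $\alpha$ and $\beta$ need not be estimated. Only errors averaged over doses appear in the bound. The fit of the shift is needed in either case.

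To interpret the requirement on $\delta$, suppose that the shift is learned at the rate $n^{-p/(2p+d)}$ associated with smoothness $p$ in dimension $d$, up to logarithms. Then $\delta^\gamma=o(n^{-1/2})$ when $p>d/(2\gamma-2)$. A quadratic remainder would call for $p>d/2$.

### 3.4. Asymptotic normality of the curve

Let $\bar\xi$ denote $\xi$ with $(\hat\pi,\hat\mu,\hat\lambda)$ replaced by limits $(\bar\pi,\bar\mu,\lambda)$. Put $\Gamma_0=G_0^+$ and $\Lambda(a)=E[\beta(L)\,b_0\{a-\lambda(L)\}^{\rm T}]$.

**Theorem 2.** *Fix the distribution of $Z$, its representation (1), and $w,\phi$. Let the fits and $h$ depend on $n$. Along with Assumptions 1–4 for a fixed $C$, assume the following.*

*(a) $\hat\pi\to\bar\pi$ and $\hat\mu\to\bar\mu$ in mean square over $L$ and $a\in\mathcal A$.*

*(b) The measure $B\mapsto E[\beta(L)1\{\lambda(L)\in B\}]$ has a Lebesgue density $u$ of bounded variation.*

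*(c) $n^{1/2}h^\gamma\to0$, $\;nh^{2\gamma-1}/(\log n)^2\to\infty$, and $(rs+\delta^\gamma)(\log n)^\gamma=o(h^\gamma)$.*

*Then, uniformly over $a\in I$,*
$$\hat\theta_h(a)-\theta(a)=(\mathbb P_n-\mathbb P)\psi_a+o_p(n^{-1/2}),$$
*where*
$$\psi_a(Z)=\big[b_0\{a-\lambda(L)\}-\Lambda(a)^{\rm T}w(L)\big]^{\rm T}\Gamma_0\,\bar\xi(Z;\phi)+w(L)^{\rm T}\bar\xi\{Z;u(a-\cdot)\}.$$
*Moreover $n^{1/2}(\hat\theta_h-\theta)$ converges weakly in $\ell^\infty(I)$ to a centred Gaussian process $\mathbb G$ with continuous paths and covariance ${\rm cov}(\psi_a,\psi_{a'})$.*

Condition (a) allows one of the two limits to be wrong. When $\beta=1$, condition (b) says that the shift has a density of bounded variation. If $rs+\delta^\gamma=O(n^{-1/2-\epsilon})$ for some $\epsilon>0$, condition (c) holds with $h=n^{-1/(2\gamma)}/\log n$.

The limit is centred at the curve itself, so subsampling gives simultaneous bands. Choose an even block size $n'$ with $n'/n\to0$ and $n'h^{2\gamma-1}/(\log n')^2\to\infty$. Recompute the estimator on $\lfloor n/n'\rfloor$ disjoint blocks, with the same fits and bandwidth, obtaining curves $\hat\theta_{h,k}$. Let $\hat z$ be the empirical 95% quantile of $\sqrt{n'}\sup_I|\hat\theta_{h,k}-\hat\theta_h|$.

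**Corollary 1.** *Under the conditions of Theorem 2, if $\mathbb G$ is not identically zero, the band $\hat\theta_h\pm\hat z/\sqrt n$ covers $\theta$ on all of $I$ with probability tending to $0.95$.*

### 3.5. Minimax rate

We next ask whether any method can tolerate a worse fit of the shift. Let $\mathcal M(r_0,s_0,\delta)$ be the set of all configurations $(P,\hat\pi,\hat\mu,\hat\lambda,w,\phi)$ that satisfy Assumptions 1–4 with $r_*\le r_0$ and $s_*\le s_0$. Here $P$ is the law of $Z$. An estimator may use the data, the error bounds and every part of the configuration except $P$.

**Theorem 3.** *Let $C$ be sufficiently large, given $\gamma$, $q$ and the intervals, and fix $a\in I$. Uniformly over $n$, $0\le r_0\le1$ and $0\le\delta\le s_0\le1$,*
$$\inf_{\hat\theta}\ \sup_{\mathcal M(r_0,s_0,\delta)}E|\hat\theta-\theta(a)|\ \asymp\ n^{-1/2}+r_0s_0+\min\{\delta^\gamma,\ n^{-\gamma/(2\gamma+1)}\}.$$
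*The lower bound already holds for binary outcomes.*

In this model the root-n rate is therefore attainable if and only if $r_0s_0=O(n^{-1/2})$ and $\delta=O(n^{-1/(2\gamma)})$. The case $r_0=0$ describes a randomized trial.

Once $\delta\ge n^{-1/(2\gamma+1)}$, no method improves on the kernel rate, although (1) still holds. So the gain in Theorem 1 does not follow from extra smoothness of $\theta$. It requires aligning the units.

In the lower bound, small errors in the shift bring the oscillations of $g$ into phase at the single dose $a$. This changes $\theta(a)$. In the data it leaves only a rank-one pattern in $(A-T,T)$, which is too weak to detect.

### 3.6. Data-driven bandwidth selection

The bandwidth in Theorem 1 depends on unknown errors, and model (1) may be wrong. We handle both problems by starting from the kernel estimator and allowing successively smaller corrections, in the spirit of Lepski's (1990) method.

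Let $h_0=(\log n/n)^{1/(2\gamma+1)}$ and $h_k=2^{-k}h_0$. Let $k_n$ be the first index with $h_{k_n}^\gamma\le n^{-1/2}$. Put $\check\theta_0(a)=\tilde\theta_{h_0}(a)$. For $k=1,\dots,k_n$, let $\check\theta_k(a)$ be the point closest to $\hat\theta_{h_k}(a)$ in the interval
$$[\check\theta_{k-1}(a)-\kappa h_k^\gamma,\ \check\theta_{k-1}(a)+\kappa h_k^\gamma].$$
The final estimator is $\check\theta=\check\theta_{k_n}$.

**Theorem 4.** *There is a choice of $\kappa\lesssim1$ for which the following hold, for every $a\in I$ and all $n$ larger than a constant.*

*(a) If Assumption 1 holds and $\theta$ has $\gamma$ bounded derivatives on $\mathcal A$, then*
$$E|\check\theta(a)-\theta(a)|\lesssim(\log n/n)^{\gamma/(2\gamma+1)}+r_*s_*,$$
*with a constant that also depends on the derivative bounds.*

*(b) If Assumptions 1–4 hold, then*
$$E|\check\theta(a)-\theta(a)|\lesssim n^{-1/2}+r_*s_*+\min\{\delta^\gamma,\ (\log n/n)^{\gamma/(2\gamma+1)}\}.$$

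Part (a) uses neither model (1) nor any accuracy of $\hat\lambda$. Part (b) matches Theorem 3, apart from a logarithmic factor in the kernel regime. The procedure uses $\gamma$ and $C$, but none of the three errors.

## 4. Discussion

We have shown that variation in potency can make a nonparametric effect curve estimable at the root-n rate, with a Gaussian process limit and the usual doubly robust remainder. We have also found the accuracy with which the potency must be learned for that rate to be possible.

The improvement relies on model (1). It does not apply under smoothness of $\theta$ alone, where Theorem 4 only preserves the kernel rate up to a logarithm. We assume a known number of shapes, a rank condition and positivity beyond the doses of interest. We do not claim that the variance in Theorem 2 is the smallest possible, and we have not studied finite-sample performance. Efficient choices of $w$ and $\phi$, weaker positivity conditions and covariate-dependent rescaling of the dose are natural next problems.

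# Appendix

## A1. Guide to notation

We write $\eta=rs+\delta^\gamma$, $\mathcal X_0=I-\mathcal T$ and $b_h=E\hat b$ on $\mathcal X_0$. Let $\bar e(x)=E\{w(L)e(L,x)\}$, set to zero outside $\mathcal X$. Vectors of length $1+q\gamma$ consist of a leading scalar followed by blocks indexed by $j=0,\dots,\gamma-1$.

Assumption 1 and the Cauchy–Schwarz inequality give
$$|\xi(Z;f)|\lesssim\sup|f|,\qquad E|\xi(Z;f)|^2\lesssim\|f\|_2^2,\qquad E\int_{\mathcal X}|e(L,x)|\,dx\lesssim rs.\tag{5}$$
We also use $\|K_h^{(j)}\|_p\lesssim h^{-j-1+1/p}$ for $j\le\gamma$.

## A2. Proof of Lemma 1

Since $E(w\alpha)=0$, we have $\bar m^{(j)}(x)=E\{w\beta^{\rm T}g^{(j)}(x-\Delta)\}$. Taylor's theorem and $E(w\beta^{\rm T})=\mathrm I_q$ give, uniformly in $x$ and for $j<\gamma$,
$$\bar m^{(j)}=g^{(j)}+\sum_{i=1}^{\gamma-1-j}W_i\,g^{(j+i)}+O(\delta^{\gamma-j}),\qquad W_i=\frac{E\{w\beta^{\rm T}(-\Delta)^i\}}{i!}=O(\delta^i).$$
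Solve these equations downwards from $j=\gamma-1$. This yields matrices $V_{ji}=O(\delta^i)$ such that
$$g^{(j)}=\bar m^{(j)}+\sum_{i=1}^{\gamma-1-j}V_{ji}\,\bar m^{(j+i)}+O(\delta^{\gamma-j}).$$
Substitute these expressions into
$$m(L,x)=\alpha+\sum_{j<\gamma}\frac{(-\Delta)^j}{j!}\beta^{\rm T}g^{(j)}(x)+O(|\Delta|^\gamma).$$
The coefficient of $\bar m$ is $\beta$, the coefficient $c_j$ of $\bar m^{(j)}$ is $O\{(|\Delta|+\delta)^j\}$, and the remainder is $O\{(|\Delta|+\delta)^\gamma\}$. By Assumption 3, $E\{(|\Delta|+\delta)^j\mid T\}\le(2\delta)^j$ for $j\le\gamma$. ∎

## A3. Proof of Theorem 1

We have $h\ge\delta$ and $|\hat\theta_h|\lesssim h^{-\gamma}$, so the claim is immediate if $\delta$ exceeds a fixed constant. Since $\sup|b-b_0|\lesssim\delta$, we may assume that the smallest singular value of $G$ is at least $3/(4C)$. Then $\Gamma G$ is the identity and $|\Gamma|\lesssim1$.

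### A3.1. Coefficients and shapes

Let $\rho=m-b^{\rm T}c$. By (2), (5) and Lemma 1,
$$\tilde c(L):=\Gamma E(S\mid L)=c(L)+v(L),\qquad v=\Gamma\int\phi\,(\rho+e)\,dx,\qquad E|v|\lesssim\eta.\tag{6}$$

By (2) again, block $j$ of $b_h-b$ equals $d_j+d_j^*$ on $\mathcal X_0$, where
$$d_j=K_h*\bar m^{(j)}-\bar m^{(j)},\qquad d_j^*=K_h^{(j)}*\bar e .$$
The function $\bar m$ has $\gamma$ bounded derivatives and $\|\bar e\|_1\lesssim rs$. Therefore
$$\|d_j\|_\infty\lesssim h^{\gamma-j},\qquad\|d_j^*\|_1\lesssim h^{-j}rs,\qquad\|d_j^*\|_\infty\lesssim h^{-\gamma}rs.\tag{7}$$
In particular $|b_h|\lesssim1$.

By (5), the summands of $\hat b(x)$ have size $\lesssim h^{-\gamma}$ and second moment $\lesssim h^{1-2\gamma}$. Uniformly on $\mathcal X_0$, it follows that
$$E|\hat b-b_h|^2\lesssim\frac1{nh^{2\gamma-1}},\qquad E|\hat b-b_h|^4\lesssim\frac1{(nh^{2\gamma-1})^2}+\frac1{n^3h^{4\gamma-1}}\lesssim1.\tag{8}$$

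### A3.2. Decomposition

Define
$$\hat H(a)=\frac1n\sum_iS_i\,\hat b_{-i}(a-T_i)^{\rm T},\qquad u_h(y)=\sum_{j<\gamma}E\{\tilde c_j(L)K_h^{(j)}(y-T)\}.$$
Let $\mathbb P'$ and $\mathbb P''$ be the empirical measures of the two halves, and let $\hat b$ be computed from the second. Since $\xi(Z;f)$ is linear in $f$, Fubini's theorem gives
$$\mathbb P\{(\hat b-b_h)(a-T)^{\rm T}\Gamma S\}=(\mathbb P''-\mathbb P)\big[w^{\rm T}\xi\{Z;u_h(a-\cdot)\}\big].$$
Let $Q(a)$ be the average, over the two orderings of the halves, of
$$(\mathbb P'-\mathbb P)\{(\hat b-b_h)(a-T)^{\rm T}\Gamma S\}.$$
With ${\rm Bias}(a)=E\{b_h(a-T)^{\rm T}\tilde c\}-\theta(a)$, we obtain the identity
$$\begin{aligned}\hat\theta_h(a)-\theta(a)={}&{\rm Bias}(a)+(\mathbb P_n-\mathbb P)\big[b_h(a-T)^{\rm T}\Gamma S+w^{\rm T}\xi\{Z;u_h(a-\cdot)\}\big]\\&+Q(a)+{\rm tr}\{(\hat\Gamma-\Gamma)\hat H(a)\}.\end{aligned}\tag{9}$$

### A3.3. Bias

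We can write
$${\rm Bias}(a)=-E\rho(L,a-T)+\sum_jE\{(d_j+d_j^*)(a-T)^{\rm T}c_j\}+E\{b_h(a-T)^{\rm T}v\}.$$
The first and last terms are $O(\eta)$ by Lemma 1 and (6). For the sum, condition on $T$ and use its bounded density. Lemma 1 and (7) bound term $j$ by a constant times $\delta^j(h^{\gamma-j}+h^{-j}rs)$. Since $\delta\le h$ and $\eta\le h^\gamma$,
$$\sup_I|{\rm Bias}|\lesssim h^\gamma.\tag{10}$$

### A3.4. Stochastic terms

Conditioning on $T$ in the same way, and using (6), gives
$$|E\{c_jK_h^{(j)}(y-T)\}|\lesssim(\delta/h)^j,\qquad|E\{v_jK_h^{(j)}(y-T)\}|\lesssim\eta h^{-\gamma}.\tag{11}$$
Hence $|u_h|\lesssim1$. The empirical term in (9) therefore has bounded summands and second moment $O(1/n)$. Conditioning on one half and using (8) gives
$$EQ(a)^2\lesssim n^{-1}(nh^{2\gamma-1})^{-1}\le1/n.$$

It remains to bound the trace term. Integration by parts, (2) and (5) show that $|E\hat G-G|\lesssim rs$. The summands of $\hat G$ are bounded, so $E|\hat G-E\hat G|^4\lesssim n^{-2}$.

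We also have $|\hat\Gamma-\Gamma|\lesssim|\hat G-G|$. When $|\hat G-G|\le1/(4C)$, this follows because the inverse is Lipschitz on that neighbourhood of $G$. Otherwise it follows because $\hat\Gamma$ and $\Gamma$ are bounded. Thus, with $V_n=n^{-1}\sum_i|(\hat b_{-i}-b_h)(a-T_i)|$,
$$|{\rm tr}\{(\hat\Gamma-\Gamma)\hat H(a)\}|\lesssim rs+rsV_n+|\hat G-E\hat G|(1+V_n).$$
The first term is at most $h^\gamma$. By Jensen's inequality and independence of the halves, $V_n$ satisfies the moment bounds in (8). So $E(rsV_n)^2\lesssim h/n$, and the last term has second moment $O(1/n)$ by the Cauchy–Schwarz inequality. Inserting these bounds in (9) proves the theorem. ∎

## A4. Proof of Theorem 2 and Corollary 1

In this section constants may also depend on $u$. We use the following standard bound.

**Lemma 2.** *Let $f_a$ be indexed by a bounded interval, with $|f_a|\le B_n$, $E|f_a|^2\le\sigma_n^2$ and $|f_a-f_{a'}|\le n^{p}|a-a'|$ for a fixed $p$. Then*
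$$\sup_a|(\mathbb P_n-\mathbb P)f_a|=O_p\{\sigma_n(\log n/n)^{1/2}+(B_n+1)\log n/n\}.$$

*Proof.* Apply Bernstein's inequality and a union bound on a grid of mesh $n^{-p-1}$. ∎

Each family to which we apply Lemma 2 has Lipschitz constant $O(h^{-\gamma-1})$, which is at most a power of $n$.

### A4.1. Negligible terms

We start from (9). The bias is $o(n^{-1/2})$ uniformly, by (10) and condition (c).

Lemma 2 and the bounds preceding (8) give
$$\sup_{\mathcal X_0}|\hat b-b_h|=o_p\{(\log n)^{-1/2}\}.$$
Applying Lemma 2 again, conditionally on the half used for $\hat b$, gives $\sup_I|Q|=o_p(n^{-1/2})$.

By (7) and condition (c),
$$\sup_{\mathcal X_0}|b_h-b_0|+|\Gamma-\Gamma_0|\lesssim\delta+h+rsh^{-\gamma}=o(1/\log n).$$
Lemma 2 therefore allows us to replace $(b_h,\Gamma)$ by $(b_0,\Gamma_0)$ in the empirical term of (9).

Next, $(K_h*u)(y)=E[\beta K_h\{y-\lambda(L)\}]$. By (11), uniformly in $y$,
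$$u_h(y)-(K_h*u)(y)=E\big(\beta[K_h(y-T)-K_h\{y-\lambda(L)\}]\big)+O(\delta/h+\eta h^{-\gamma}).$$
The expectation on the right is bounded, because $u$ and the density of $T$ are bounded. Its $L_1$ norm is $\lesssim\|K_h^{(1)}\|_1E|\Delta|\lesssim\delta/h$. Since $\delta\to0$, we have $\lambda(L)\in\mathcal T$ almost surely, and we take $u=0$ outside $\mathcal T$. It follows that $u_h-K_h*u$ is bounded and has squared $L_2$ norm $o(1/\log n)$. By (5) and Lemma 2, we may replace $u_h$ by $K_h*u$.

### A4.2. Contribution of $\hat\Gamma$

Let $c^0=(\alpha,\beta^{\rm T},0,\dots,0)^{\rm T}$. Then $E|E(S\mid L)-G_0c^0|\lesssim\delta+rs$. Together with the uniform bounds above and Lemma 2, this gives
$$\hat H(a)=G_0E[c^0\,b_0\{a-\lambda(L)\}^{\rm T}]+o_p(1)$$
uniformly on $I$.

We have $\hat\Gamma-\Gamma=O_p(n^{-1/2})$. With probability tending to one $\hat\Gamma\hat G$ is the identity, and then $(\hat\Gamma-\Gamma)G=-\hat\Gamma(\hat G-G)$. As $G\to G_0$ and $rs=o(n^{-1/2})$,
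$$(\hat\Gamma-\Gamma)G_0=-\Gamma_0(\hat G-E\hat G)+o_p(n^{-1/2}).$$
The first column of $\hat G$ is not random, and block $0$ is $\mathbb P_n(Sw^{\rm T})$. The remaining blocks multiply zero entries of $c^0$. Hence, uniformly on $I$,
$${\rm tr}\{(\hat\Gamma-\Gamma)\hat H(a)\}=-(\mathbb P_n-\mathbb P)\{w^{\rm T}\Lambda(a)\Gamma_0S\}+o_p(n^{-1/2}).$$

### A4.3. Weak convergence

Put $\mathbb G_n=\sqrt n(\mathbb P_n-\mathbb P)$ and
$$\psi^1_{n,a}=\{b_0(a-T)-\Lambda(a)^{\rm T}w\}^{\rm T}\Gamma_0S,\qquad\psi^2_{n,a}=w^{\rm T}\xi\{Z;u(a-\cdot)\}.$$
These are defined for $a\in I+[-\bar h,\bar h]$. Let $\psi^1_a,\psi^2_a$ be the corresponding two terms of $\psi_a$. We have shown that, uniformly on $I$,
$$\sqrt n\{\hat\theta_h(a)-\theta(a)\}=\mathbb G_n\psi^1_{n,a}+\int K_h(y)\,\mathbb G_n\psi^2_{n,a-y}\,dy+o_p(1).\tag{12}$$

All four families $\psi^i_{n,a},\psi^i_a$ are uniformly bounded, and each satisfies
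$$E\sup_{a\in[a_1,a_2]}|f_a-f_{a_1}|^2\lesssim a_2-a_1.\tag{13}$$
For $i=1$ this holds because $b_0$ is Lipschitz. For $i=2$, let $u^*$ be the total variation function of $u$. For $a\in[a_1,a_2]$,
$$|u(a-x)-u(a_1-x)|\le u^*(a_2-x)-u^*(a_1-x).$$
The right side is bounded and has integral $O(a_2-a_1)$ over $x$. Boundedness of the treatment density now gives (13).

For each $a$, we have $\psi^i_{n,a}\to\psi^i_a$ in mean square. This follows from condition (a), the convergence of $T$ to $\lambda(L)$ in probability, and continuity of translation in $L_2(\mathbb R)$.

Property (13) gives $L_2$ equicontinuity and $L_2$ bracketing numbers $O(\epsilon^{-2})$, uniformly in $n$. By Theorem 19.28 of van der Vaart (1998), the empirical process of bounded families with these properties converges weakly to a tight Gaussian process whenever the covariances converge. By (13) that process has continuous paths.

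Applied to $\psi^i_{n,a}-\psi^i_a$, this result gives $\sup_a|\mathbb G_n(\psi^i_{n,a}-\psi^i_a)|=o_p(1)$. Applied to $\psi^2_a$, it gives asymptotic equicontinuity, so the convolution in (12) can be removed. Applied to $\psi_a$, it gives the stated limit. ∎

### A4.4. Proof of Corollary 1

Theorem 2 also applies at sample size $n'$. The variables $\sqrt{n'}\sup_I|\hat\theta_{h,k}-\theta|$ are independent and identically distributed, and converge in law to $\sup_I|\mathbb G|$. Their number tends to infinity. Replacing $\theta$ by $\hat\theta_h$ changes all of them by at most $O_p\{(n'/n)^{1/2}\}=o_p(1)$.

The supremum norm of a non-zero, centred, continuous Gaussian process has a continuous distribution function $F$ (Tsirelson, 1975). The empirical distribution function of the block statistics therefore converges uniformly to $F$ in probability, and $F(\hat z)\to0.95$ in probability. By Theorem 2, $F(\sqrt n\sup_I|\hat\theta_h-\theta|)$ is asymptotically uniform on $[0,1]$. The coverage statement follows. ∎

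## A5. Proof of Theorem 3

### A5.1. Upper bound

Use Theorem 1 with $h^\gamma=n^{-1/2}+r_0s_0+\delta^\gamma$, or the zero estimator if this $h$ exceeds $\bar h$. The risk is $\lesssim n^{-1/2}+r_0s_0+\delta^\gamma$. Assumption 2 makes $\theta$ smooth, so (4) supplies a second estimator with risk $\lesssim n^{-\gamma/(2\gamma+1)}+r_0s_0$. The better of the two bounds has the stated order.

### A5.2. Setup for the lower bound

We bound the three terms separately, using Le Cam's inequality in the following form. Consider two priors with common fits, such that every value of $\theta(a)$ under one exceeds every value under the other by at least $t$. If the two mixture laws of the sample are within total variation distance $3/4$, the minimax risk is at least $t/16$.

Rescale the dose so that $\mathcal A$ has length one. Let $\operatorname{cs}$ and $\operatorname{sn}$ be the cosine and sine rescaled to have period one. Convolutions in this section are on the circle $\mathbb R/\mathbb Z$.

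Take $L=(T,B,U)$ with independent components. Here $T$ is uniform on $\mathcal T$, $U$ is uniform on $(0,1]$, and $B=(1,B_2,\dots,B_q)^{\rm T}$ has independent symmetric signs after its first entry. Put $w=\beta=B$ and
$$g_k^0(x)=\tfrac12\,1(k=1)+\frac1{8q\gamma}\sum_{j=(k-1)\gamma+1}^{k\gamma}\operatorname{cs}(jx).$$
The fits are always
$$\hat\lambda=T,\qquad\hat\pi=1\text{ on }\mathcal A,\qquad\hat\mu(L,t)=B^{\rm T}g^0(t-T)\in[3/8,5/8].$$
The outcome is Bernoulli. In the base law, $\alpha=0$ and the fits are exact.

The components of $b_0$ built from $g^0$ are linearly independent on $\mathcal X$. Indeed, any relation extends to $\mathbb R$ by analyticity. For each $k$, it then gives a polynomial of degree below $\gamma$ that vanishes at $\gamma$ distinct frequencies, and so is zero. Fix $\phi$ for which $G_0$ has full column rank. For large $C$, Assumptions 2 and 4 hold for every $g$ whose derivatives through order $\gamma$ are within a small constant of those of $g^0$.

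We will let $\alpha$, $\lambda$ and $\pi$ depend on an unobserved uniform variable $V$, independent of $(T,B)$. This is permitted by the following construction. For an integer $M_0$ and $\nu\in[0,1]^{M_0}$, let $V_\nu$ be the fractional part of $M_0U+\nu_{\lceil M_0U\rceil}$. For every $\nu$, this function of $L$ is uniform and independent of $(T,B)$. Substituting it for $V$ preserves $\theta$, the assumptions and the errors of the fits.

Now draw $\nu$ uniformly. If the integers $\lceil M_0U_i\rceil$ are distinct, the corresponding values of $V_\nu$ are independent uniforms given all the covariates. The mixture law of the sample is therefore within $n^2/M_0$, in total variation, of the law with $V$ integrated out and $U$ independent of everything else. Take $M_0=8n^2$. It then suffices to bound the distance between the laws with $V$ integrated out by $1/2$.

Below, $\epsilon_0>0$ is a sufficiently small constant.

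### A5.3. The term $n^{-1/2}$

Keep the fits exact, and multiply the density of $T$ by
$$1+\epsilon_0n^{-1/2}[g_1^0(a-T)-E\{g_1^0(a-T)\}].$$
The chi-squared divergence between the two samples is $O(\epsilon_0^2)$. The value of $\theta(a)$ changes by $\epsilon_0n^{-1/2}{\rm var}\{g_1^0(a-T)\}$. This variance is positive and continuous in $a$, so the change is $\gtrsim n^{-1/2}$.

### A5.4. The term $r_0s_0$

Let $t_0$ be the midpoint of $\mathcal T$ and put $f(x)=\operatorname{cs}(x-a+t_0)$. Since $\mathcal T$ has length less than one, $Ef(a-T)\gtrsim1$. Take $\lambda=T$, and let $\sigma={\rm sign}(V-1/2)$. Consider two laws.

1. The shapes are $g^0$, the baseline is $\alpha=\epsilon_0s_0\sigma$, and $\pi(t\mid L)=1+\epsilon_0r_0\sigma f(t-T)$.
2. The first shape is $g_1^0+\epsilon_0^2r_0s_0f$, the other shapes are unchanged, $\alpha=0$ and $\pi=1$.

Both belong to $\mathcal M(r_0,s_0,\delta)$. After integrating out $V$, the dose is uniform given $(T,B)$ under both laws, and the outcome probability is
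$$B^{\rm T}g^0(A-T)+\epsilon_0^2r_0s_0f(A-T).$$
The two laws therefore coincide, while their values of $\theta(a)$ differ by $\epsilon_0^2r_0s_0Ef(a-T)\gtrsim r_0s_0$.

### A5.5. The term involving $\delta$

Assume $\delta>0$, and keep $\pi=1$ and $\alpha=0$. For a large constant $C_2$, put
$$N=\big\lceil C_2\max\{1/\delta,\ n^{1/(2\gamma+1)}\}\big\rceil,\qquad\tau=\epsilon_0N^{-\gamma}.$$
Then
$$\tau\asymp\min\{\delta^\gamma,n^{-\gamma/(2\gamma+1)}\},\qquad n\tau^2\le\epsilon_0^2N.\tag{14}$$

**Construction.** For a fixed integer $\ell$, let $J$ be the Jackson density on $[-1/2,1/2]$ proportional to
$$\{\operatorname{sn}(\ell Ny/2)/\operatorname{sn}(y/2)\}^{2\gamma}.$$
It is a trigonometric polynomial of degree $d=\gamma(\ell N-1)$. The bound $J(y)\lesssim\min\{\ell N,(\ell N)^{1-2\gamma}|y|^{-2\gamma}\}$ gives
$$\int|y|^\gamma J(y)\,dy\lesssim(\ell N)^{-\gamma},\tag{15}$$
with a constant depending only on $\gamma$. We may assume $d\ge\max(N,q\gamma)$. Put $M=3d$.

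Divide the circle into $N$ equal arcs. For $\varepsilon\in\{-1,1\}^N$, let $\sigma_\varepsilon$ equal $\varepsilon_k$ on arc $k$. Define
$$p_\varepsilon(x)=(\sigma_\varepsilon*J)(x)\operatorname{cs}(Mx),\qquad W_\varepsilon(x)=(\sigma_\varepsilon*J*J)(x)\operatorname{cs}(Mx).$$
Both are bounded by one in absolute value.

By (15) and Markov's inequality, we can fix $\ell$ so that $J*J$ puts mass at least $3/4$ within $1/(4N)$ of zero. Then $|\sigma_\varepsilon*J*J|\ge1/2$ on the middle half of each arc. The average of $\operatorname{cs}^2(Mx)$ over that half is at least $1/4$, because the half contains a full period of this function. For large $C_2$, whole arcs fill at least half of $a-\mathcal T$. Thus
$$E\{W_\varepsilon(a-T)^2\}\gtrsim1\quad\text{for every }\varepsilon.\tag{16}$$

Under the null law, let $g=g^0$ and $\lambda=T+\Delta$, where $\Delta$ has density $J$ independently of $T$. Under alternative $\varepsilon$, replace $g_1^0$ by $g_1^0+\tau p_\varepsilon$, and give $\Delta$ the conditional density
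$$J_t(y)=J(y)\{1+W_\varepsilon(a-t)\operatorname{cs}(My)\}\quad\text{given }T=t.$$
This is non-negative, and it integrates to one because $M>d$. In each case $\Delta$ is generated from $(T,V)$ by a quantile transformation.

**Membership of the model.** The trigonometric polynomial $p_\varepsilon$ has degree at most $4d\lesssim N$. Bernstein's inequality for trigonometric polynomials gives $|\tau p_\varepsilon^{(j)}|\lesssim\epsilon_0$ for $j\le\gamma$. So Assumptions 2 and 4 hold, and the outcome probabilities lie in $[0,1]$.

Since $J_t\le2J$, (15) gives $E(|\Delta|^\gamma\mid T)\lesssim N^{-\gamma}$. Also
$$s_*\lesssim(E\Delta^2)^{1/2}+\tau\lesssim1/N.$$
For large $C_2$, Assumption 3 holds and $s_*\le\delta\le s_0$. Finally $r_*=0$. All these laws therefore belong to $\mathcal M(r_0,s_0,\delta)$.

**Separation.** A trigonometric polynomial in $y$ of degree at most $2d$ is orthogonal to the frequencies $M$ and $2M$. We also have
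$$2\operatorname{cs}\{M(x-y)\}\operatorname{cs}(My)=\operatorname{cs}(Mx)+\operatorname{cs}\{M(x-2y)\}.$$
These two facts give the exact identities
$$g^0*J_t=g^0*J,\qquad(p_\varepsilon*J_t)(x)=\tfrac12W_\varepsilon(a-t)W_\varepsilon(x).$$
After integrating out $V$, the outcome probability under the null is
$$p_0=B^{\rm T}(g^0*J)(A-T)\in[3/8,5/8].$$
Under alternative $\varepsilon$ it is
$$p_0+\tfrac12\tau\,W_\varepsilon(a-T)\,W_\varepsilon(A-T).$$
The dose is randomized, so $\theta(a)$ is obtained by setting $A=a$ and averaging over $(T,B)$. By (16), every alternative raises $\theta(a)$ by at least a constant times $\tau$.

**Indistinguishability.** Put the uniform prior on $\varepsilon$, and let $\varepsilon'$ be an independent copy. Modulo one, $A-T$ is uniform and independent of $(T,B)$. For one observation, the inner product of the two likelihood ratios under the null is therefore $1+\tau^2X_1X_2/4$, where
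$$X_1=E\{W_\varepsilon(a-T)W_{\varepsilon'}(a-T)\},\qquad X_2=E\left\{\frac{W_\varepsilon(A-T)W_{\varepsilon'}(A-T)}{p_0(1-p_0)}\right\}.$$
The signs are held fixed in these expectations. The chi-squared divergence of the mixture from the null satisfies
$$1+\chi^2=E_{\varepsilon,\varepsilon'}(1+\tau^2X_1X_2/4)^n\le\max_{i=1,2}E_{\varepsilon,\varepsilon'}\exp(n\tau^2X_i^2/4),$$
by $|X_1X_2|\le(X_1^2+X_2^2)/2$ and convexity.

The function $W_\varepsilon$ is linear in $\varepsilon$, and the coefficient of each $\varepsilon_k$ has $L_1$ norm at most $1/N$ on the circle. The variables $a-T$ and $A-T$ have bounded densities modulo one. Given $\varepsilon'$, each $X_i$ is thus a sum $\sum_k\varepsilon_kx_k$ with $|x_k|\lesssim1/N$. For such a sum and $0\le t<(2\sum_kx_k^2)^{-1}$,
$$E\exp(tX_i^2)\le\Big(1-2t\sum_kx_k^2\Big)^{-1/2}.$$
By (14), $n\tau^2\sum_kx_k^2\lesssim\epsilon_0^2$. So $\chi^2\le1$ for small $\epsilon_0$, and the total variation distance is at most $1/2$.

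Le Cam's inequality gives risk $\gtrsim\tau$. The largest of the three lower bounds is at least one third of their sum, which proves the theorem. ∎

## A6. Proof of Theorem 4

We suppress the argument $a$. For large $n$, we have $k_n\ge1$, and all the bandwidths satisfy $h_k\le\bar h$, $nh_k^{2\gamma-1}\ge1$ and $h_k^\gamma\gtrsim n^{-1/2}$. The permitted corrections decrease geometrically, so
$$|\check\theta-\check\theta_k|\le\kappa h_k^\gamma\qquad(0\le k\le k_n).\tag{17}$$
Taking $k=0$ and using (4) proves part (a).

For part (b), put $\eta_*=r_*s_*+\delta^\gamma$. If $\eta_*>h_1^\gamma$, the claim follows from part (a). Otherwise let $k\le k_n$ be the last index with $h_k^\gamma\ge\eta_*$. Then $k\ge1$ and $h_k^\gamma\lesssim n^{-1/2}+\eta_*$.

Let $e_0=|\tilde\theta_{h_0}-\theta|$, and let $e_j=|\hat\theta_{h_j}-\theta|$ for $j\ge1$. Projection onto an interval gives
$$|\check\theta_j-\theta|\le\max\{e_j,\ |\check\theta_{j-1}-\theta|-\kappa h_j^\gamma\}.$$
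By induction,
$$|\check\theta_k-\theta|\le e_k+\sum_{j<k}(e_j-\kappa2^{-\gamma}h_j^\gamma)_+.\tag{18}$$

Theorem 1 applies to $h_1,\dots,h_k$. It gives $Ee_k\lesssim h_k^\gamma$. Choose $\kappa\ge2^\gamma(C_1+1)$. Since $(R-t)_+\le R^2/t$ for $t>0$, term $j\ge1$ of the sum in (18) has expectation $\lesssim1/(nh_j^\gamma)$. These expectations add up to $O(n^{-1/2})$.

For $j=0$, the bias of $\tilde\theta_{h_0}$ is $O(h_0^\gamma)$. Its summands have size and second moment $O(1/h_0)$, and $nh_0^{2\gamma+1}=\log n$. For sufficiently large $\kappa$, Bernstein's inequality gives
$$P(e_0>\kappa2^{-\gamma}h_0^\gamma)\le2/n.$$
As $Ee_0^2\lesssim1$, the Cauchy–Schwarz inequality bounds the expectation of this term by $O(n^{-1/2})$.

Combining (17) and (18) gives $E|\check\theta-\theta|\lesssim n^{-1/2}+\eta_*$. In the present case $\delta^\gamma\le h_0^\gamma$, so this is the bound in part (b). ∎
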